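# How Many Callbacks Does Empirical Bayes Need? Exact Error Exponents under Nonresponse and a Cycloid Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A survey approaches each of $n$ individuals at most $K$ times. Each individual has a latent response probability and a latent outcome probability, with an unknown joint distribution $G$. For no fixed $K$ is the population mean identifiable. We ask how large $K$ must be for the Generalized Maximum Likelihood Estimator (GMLE) of the mean to be as good as a survey with full response.

When the response probabilities are at least $a$, we find the minimax error explicitly, up to powers of $K$. It has three regimes, and the middle one is given by elliptic integrals. Every censored GMLE attains it without knowing $a$. The critical number of attempts is determined up to $O(\log\log n)$. As $a\to0$, the error exponent converges to an arc of a cycloid, and a nonresponse fraction $n^{-0.208}$ becomes harmless, whereas the respondents' mean needs $n^{-1/2}$. For a general compact set of positive response probabilities, $o(\log n)$ attempts suffice exactly when the set has logarithmic capacity zero.

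## 1 Introduction

We study the callback model of Greenshtein and Itskov (2018), which is Example 2 of Greenshtein (2025), with a binary outcome. Let $\theta_i=(q_i,p_i)\sim G$, $i=1,\dots,n$, be i.i.d. in $\Theta=[0,1]^2$. Given $\theta_i$, the outcome $X_i$ is Bernoulli$(p_i)$, and each attempt to reach individual $i$ fails with probability $q_i$, independently of $X_i$ and of the other attempts. If the first success comes at attempt $k\le K$, we observe $(X_i,k)$. Otherwise we observe the symbol $*$, for nonresponse. The targets are the population mean and the full-response sample mean,
$$\eta_G=E_G\,p,\qquad \bar X=\frac1n\sum_{i=1}^nX_i .$$

Greenshtein (2025) estimates $\eta_G$ by $\eta_{\hat G}$, where $\hat G$ is a GMLE. That paper proves that $\eta_{\hat G}$ is asymptotically unique when the nonrespondents are discarded (the truncated case), and leaves open the case where they are counted (the censored case). For fixed $K$, uniqueness fails there.

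**Example 1.** Let $K=2$ and $n=28$. Suppose $(0,1)$ and $(1,1)$ are each seen six times, $(0,2)$ and $(1,2)$ three times each, and $*$ ten times. Let $\hat G_1$ put masses $\frac37,\frac37,\frac17$ at $(\frac34,\frac34),(\frac12,\frac14),(\frac14,\frac34)$. Obtain $\hat G_2$ by replacing $p$ with $1-p$. Both reproduce the observed frequencies, so both are GMLEs. Yet $\eta_{\hat G_1}=15/28$ and $\eta_{\hat G_2}=13/28$. Multiplying all the counts by a common factor changes nothing.

A larger sample does not remove this ambiguity, so more attempts are needed. **How many attempts make $\eta_{\hat G}$ equivalent to $\bar X$, and what accuracy is possible with fewer?**

Suppose that $q\le b=1-a$, and write the largest possible nonresponse probability as $b^K=n^{-\tau}$, with $0<\tau<1$. We show that the minimax error for $\bar X$ is $n^{-\psi_a(\tau)+o(1)}$, compute $\psi_a$, and prove that every censored GMLE attains it. As $a\to0$, the graph of $\psi_a$ tends to the cycloid arc
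$$\tau=\frac2\pi(1-\cos\phi),\qquad \psi=\frac1\pi(\phi+\sin\phi),\qquad 0<\phi\le\frac\pi2, \tag{1}$$
continued by the line $\psi=(1+\tau)/2$. This curve reaches the root-$n$ level $\psi=1/2$ at $\tau\approx0.2078$.

**Basic Definitions**

The distribution of one observation is
$$f_G(x,k)=E_G\big[p^x(1-p)^{1-x}(1-q)q^{k-1}\big],\qquad f_G(*)=E_G\,q^K .$$
A *GMLE* (Kiefer and Wolfowitz, 1956) maximizes the corresponding likelihood over **all** distributions on $\Theta$. A *truncated GMLE* uses only the respondents. Its kernel is the conditional distribution of $(x,k)$ given $\theta$ and given response, extended by continuity to $q=1$.

Let $S\subset[0,1)$ be compact, with $b=\max S>0$, and put
$$a=1-b,\qquad r=\sqrt b .$$
Let $\mathcal G_S$ be the class of all $G$ with $G(q\in S)=1$. The minimax risk and the risk of the worst GMLE are
$$R^*(\bar X)=\inf_T\sup_{G\in\mathcal G_S}E_G|T-\bar X|,\qquad \hat R(\bar X)=\sup_{G\in\mathcal G_S}E_G\sup_{\hat G}|\eta_{\hat G}-\bar X| .$$
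Define $R^*(\eta)$ and $\hat R(\eta)$ in the same way, with target $\eta_G$. The estimator $T$ may depend on $S$, while the GMLE does not. Clearly $R^*\le\hat R$ and $\hat R(\eta)\le\hat R(\bar X)+n^{-1/2}$. Positive constants $c,C$ depend only on $a$.

### 1.1 Earlier work: a brief review

Callback counts are commonly used through parametric weights (Potthoff, Manton and Woodbury, 1993) or through identifying restrictions (Miao et al., 2025). For the nonparametric mixture, Greenshtein and Ritov (2022) prove a self-consistency identity for $\eta_{\hat G}$. Greenshtein and Ritov (2026) prove consistency for identifiable functionals, and propose confidence intervals in the partially identified case. Those results concern a fixed sampling design.

In panel models, identified sets can shrink exponentially with the number of periods (Chernozhukov et al., 2013; Davezies, D'Haultfœuille and Laage, 2021). Beyhum et al. (2026) construct estimators with exponentially small bias. Chebyshev polynomials are used by Davezies et al., and by Wu and Yang (2019), who find the risk exponent for support size estimation up to constant factors. Our regime with the fewest attempts is of this familiar Chebyshev type.

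Donoho and Liu (1991) and Polyanskiy and Wu (2019) characterize the minimax risk for a linear functional by a modulus of continuity. The latter also use complex analysis to evaluate it in several problems. Our Lemma 3 is an instance of their duality. Brown and Grabovsky (2024) obtain exact exponents for a related deterministic problem, the extrapolation of completely monotone functions. Weighted extremal functions and the discretization of potentials are classical tools (Saff and Totik, 1997).

To our knowledge, the exact exponent, the threshold, the capacity criterion and their attainment by the unrestricted GMLE are new. For small $a$, they cannot be read off from the identification error. Comparing that error with $n^{-1/2}$ suggests about $\log n/(4\sqrt a)$ attempts, while the correct number is about $0.208\log n/a$.

### 1.2 Overview

Section 2 reduces both risks to an extremal problem for polynomials, for any $S$, and proves the capacity criterion. Section 3 solves that problem for $S=[0,b]$ and contains the main results, Theorems 3–5. Section 4 gives numerical values. Section 5 discusses stratified sampling.

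## 2 On the Risk of $\eta_{\hat G}$

### 2.1 The truncated and censored cases

Let $n_0$ be the number of nonrespondents, $n_1$ the number of respondents with $X_i=1$, and $M$ the number of nonrespondents with $X_i=1$. Put $m(G)=E_G[pq^K]$. Then $\bar X=(n_1+M)/n$ and $M\sim B(n,m(G))$.

The first lemma is a version of the self-consistency identity of Greenshtein and Ritov (2022).

**Lemma 1.** *Every GMLE satisfies*
$$\eta_{\hat G}=\frac{n_1}n+\frac{n_0}n\,\frac{m(\hat G)}{f_{\hat G}(*)},$$
*where the last term is zero if $n_0=0$. If $n_0<n$, every truncated GMLE satisfies $\eta_{\hat G}=n_1/(n-n_0)$.*

*Proof.* Move the measure $p\,d\hat G$ to the edge $p=1$, and $(1-p)\,d\hat G$ to the edge $p=0$, keeping $q$ fixed. Call the results $H_1$ and $H_0$. For $t>-1$, the measure $\{(1+t)H_1+H_0\}/(1+t\eta_{\hat G})$ is a distribution. At $t=0$ it has the same likelihood as $\hat G$, so the derivative of its log-likelihood vanishes there. This derivative is $n_1+n_0m(\hat G)/f_{\hat G}(*)-n\eta_{\hat G}$ in the censored case, and $n_1-(n-n_0)\eta_{\hat G}$ in the truncated case. ∎

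Thus the truncated plug-in estimator is exactly the respondents' mean. Under $G=\frac12\delta_{(b,1)}+\frac12\delta_{(0,0)}$, its bias has size $b^K/(4-2b^K)$, so root-$n$ accuracy requires $b^K=O(n^{-1/2})$. From now on we consider only the censored case.

Lemma 1 also gives $|\eta_{\hat G}-\bar X|\le n_0/n$. Hence
$$\hat R(\bar X)\le b^K<1/n\quad\text{whenever } nb^K<1. \tag{2}$$
The range of interest is therefore $nb^K\ge1$.

### 2.2 An upper bound for every GMLE

For a real polynomial $P(q)=\sum_jP_jq^j$, put $\|P\|=\sum_j|P_j|r^j$. This norm is submultiplicative. Let $\mathcal P_K$ be the set of real polynomials of degree at most $K$ with $P(1)=1$. Every $P\in\mathcal P_K$ satisfies $\|P\|\ge r^K$.

**Lemma 2.** *If $nb^K\ge1$, $P\in\mathcal P_K$, and $P\ge0$ on $[0,1]$, then*
$$\hat R(\bar X)\le\max_SP+57K\,\|P\|/\sqrt n .$$

*Proof.* Fix $G\in\mathcal G_S$. Let $f_n$ be the empirical distribution and let $\Delta^2=\chi^2(f_n\|f_G)$. There are $2K+1$ cells, so $E\Delta^2\le2K/n$. Write $d_H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. For every GMLE,
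$$d_H^2(f_n,f_{\hat G})\le \mathrm{KL}(f_n\|f_{\hat G})\le \mathrm{KL}(f_n\|f_G)\le\Delta^2 ,$$
and also $d_H(f_n,f_G)\le\Delta$. So, for $f=f_n$ or $f=f_{\hat G}$ and any set $B$ of cells, $|\sqrt{f(B)}-\sqrt{f_G(B)}|\le2\Delta$.

Put $D=4\Delta+4\sqrt n\,\Delta^2$. Then $ED\le14K/\sqrt n$. Since $r^j\ge n^{-1/2}$ for $0\le j\le K$,
$$f_G(B)\le b^j\quad\Longrightarrow\quad|f(B)-f_G(B)|\le4\Delta r^j+4\Delta^2\le Dr^j. \tag{3}$$

Under any mixing distribution $H$, the quantity $E_Hq^j$ is the probability of no response in the first $j$ attempts. Likewise, $E_H[p(q^j-q^K)]$ is the probability of a response with $X=1$ at one of the attempts $j+1,\dots,K$. Both events are observable, and have probability at most $b^j$ under $G$. Multiplying by $P_j$, summing, and using (3), we see that each of
$$E_HP(q)\qquad\text{and}\qquad E_H[pP(q)]-m(H)$$
changes by at most $D\|P\|$ when $H=G$ is replaced by $H=\hat G$.

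Nonnegativity of $P$ on all of $[0,1]$ gives $0\le E_H[pP]\le E_HP$, even if $H\notin\mathcal G_S$. Therefore
$$|m(\hat G)-m(G)|\le D\|P\|+\max(E_GP,E_{\hat G}P)\le\max_SP+2D\|P\| . \tag{4}$$

Finally, Lemma 1 and $m(\hat G)\le f_{\hat G}(*)$ give
$$|\eta_{\hat G}-\bar X|\le|f_n(*)-f_{\hat G}(*)|+|m(\hat G)-m(G)|+|m(G)-M/n| .$$
The first term is at most $2Dr^K$ by (3). The third has expectation at most $r^K/\sqrt n$. Now use (4) and $r^K\le\|P\|$. ∎

### 2.3 A lower bound for every estimator

For $s\ge0$ define
$$A_K(s)=\min_{P\in\mathcal P_K}\max\Big\{\max_S|P|,\ e^{-Ks}\|P\|\Big\},\qquad\text{and put}\quad s_n=\frac{\log n}{2K}.$$

**Lemma 3.** *If $nb^K\ge1$, then*
$$R^*(\bar X)\ge cK^{-1/2}A_K(s_n),\qquad R^*(\eta)\ge c\big(K^{-1/2}A_K(s_n)+n^{-1/2}\big).$$

*Proof.* Write $A=A_K(s_n)$ and $v=r^K/\sqrt n$. Every real polynomial of degree at most $K$ satisfies
$$A|P(1)|\le\max_S|P|+\|P\|/\sqrt n .$$
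By the Hahn–Banach theorem in $C(S)\oplus\mathbb R^{K+1}$, there are a signed measure $\sigma$ on $S$ with $|\sigma|(S)\le1$, and numbers $u_j$ with $|u_j|\le r^j/\sqrt n$, such that
$$\int q^j\,d\sigma=A-u_j,\qquad j=0,\dots,K .$$

Put $\lambda=\frac12|\sigma|+(1-\frac12|\sigma|(S))\delta_b$ and $\rho=\frac18\sqrt{a/K}$. Under each of $G_+,G_-,G_0$, let $q\sim\lambda$. Let $p=\frac12$ under $G_0$, and
$$p=\frac12\Big(1\pm\rho\,\frac{d\sigma}{d\lambda}(q)\Big)\quad\text{under }G_\pm .$$
These distributions belong to $\mathcal G_S$, because $|d\sigma/d\lambda|\le2$. They give the same probability to $*$, and
$$f_{G_0}(x,k)\ge\frac{ab^{k-1}}4,\qquad|f_{G_\pm}(x,k)-f_{G_0}(x,k)|=\frac\rho2|u_k-u_{k-1}|\le\frac{\rho r^{k-1}}{\sqrt n}.$$
Hence $\chi^2(f_{G_\pm}\|f_{G_0})\le1/(8n)$. By Pinsker's inequality, the distributions of the sample under $G_+$ and $G_-$ are within $1/2$ in total variation. So any estimator of a real parameter has, under one of them, a mean absolute error of at least a quarter of the difference between the two parameter values. Here
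$$\eta_{G_+}-\eta_{G_-}=\rho(A-u_0),\qquad m(G_+)-m(G_-)=\rho(A-u_K).$$
An estimator $T$ of $\bar X$ yields the estimator $T-n_1/n$ of $m(G)$, with additional error at most $v$. Therefore
$$R^*(\eta)\ge\frac\rho4(A-n^{-1/2}),\qquad R^*(\bar X)\ge\frac\rho4(A-v)-v. \tag{5}$$

Two simpler bounds remove the subtracted terms. The Bernoulli submodel $G=\delta_{(b,p)}$ gives $R^*(\eta)\ge c/\sqrt n$. Under $G=\delta_{(b,1/2)}$, the conditional distribution of $M$ given the data is $B(n_0,\frac12)$, with median $n_0/2$. Hölder's inequality $E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}$ gives
$$E\big(|M-n_0/2|\ \big|\ n_0\big)\ge\sqrt{n_0/12},\qquad E\sqrt{n_0}\ge\sqrt{nb^K/2}.$$
Thus $R^*(\bar X)\ge v/5$. Combining these two bounds with (5) proves the lemma. ∎

### 2.4 General support

We have $A_{K+L}(s)\le A_K(s)A_L(s)$ and $A_K(s)\ge(re^{-s})^K$. By Fekete's lemma, the finite limit
$$W_S(s)=-\lim_{K\to\infty}K^{-1}\log A_K(s)$$
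exists. The next theorem shows that the GMLE has the optimal exponent for all $S$ at once.

**Theorem 1.** *Let $0<\tau<1$ and $b^K=n^{-\tau+o(1)}$. Put $s=\tau^{-1}\log(1/r)$ and $\psi_S(\tau)=W_S(s)/(2s)$. Then $R^*(\bar X)$ and $\hat R(\bar X)$ both equal $n^{-\psi_S(\tau)+o(1)}$. The same holds for the target $\eta_G$, with exponent $\min\{\psi_S(\tau),\frac12\}$.*

*Proof.* We have $s_n\to s$ and $|\log A_K(s_n)-\log A_K(s)|\le K|s_n-s|$. So Lemma 3 gives the lower bounds. For the upper bounds, let $P$ be the square of a polynomial attaining $A_{\lfloor K/2\rfloor}(s)$. Then $P\ge0$, and both $\max_SP$ and $e^{-Ks}\|P\|$ are at most $e^{-KW_S(s)+o(K)}$. Apply Lemma 2. ∎

We use two facts about the logarithmic capacity $\operatorname{cap}(S)$ (Ransford, 1995, Section 5.5). First, the $j$th root of the least sup norm on $S$ of a monic polynomial of degree $j$ tends to $\operatorname{cap}(S)$. Second, if $\operatorname{cap}(S)>0$, then $|P(1)|\le e^{g_S(1)\deg P}\max_S|P|$ for every polynomial $P$, where $g_S$ is the Green function of $\mathbb C\setminus S$ with pole at infinity.

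**Theorem 2.**

*i) If $\operatorname{cap}(S)=0$, there is a sequence $K=o(\log n)$ with $\sqrt n\,\hat R(\bar X)\to0$.*

*ii) If $\operatorname{cap}(S)>0$, then $R^*(\eta)=n^{-o(1)}$ for every sequence $K=o(\log n)$.*

*Proof.* Part ii) follows from Lemma 3, since $A_K(s)\ge e^{-Kg_S(1)}$.

For Part i), take monic polynomials $T_j$ of degree $j$ with $\max_S|T_j|^{1/j}\to0$. We may assume their zeros lie in $[0,b]$, since projecting the zeros onto $[0,b]$ does not increase $|T_j|$ on $S$. Then $T_j(1)\ge a^j$ and $\|T_j\|\le2^j$. Choose an integer $L$ with $(2/a)^2r^L\le e^{-1}$, and put
$$j=\lfloor K/(L+2)\rfloor,\qquad P(q)=q^{Lj}\,T_j(q)^2/T_j(1)^2 .$$
Then $\|P\|\le e^{-j}$, and $\max_SP\le e^{-K\omega_K}$ with $\omega_K\to\infty$. Let $K$ be the least integer with $K\ge\sqrt{\log n}$ and $K\omega_K\ge\log n$. It is $o(\log n)$, and Lemma 2 gives $\sqrt n\,\hat R(\bar X)\le n^{-1/2}+57Ke^{-j}\to0$. ∎

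## 3 The Exact Exponent, the Interval Case

In this section $S=[0,b]$. That is, we assume only that each attempt succeeds with probability at least $a$.

### 3.1 The extremal function

Put
$$\kappa=\frac{1-r}{1+r},\qquad J=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-\kappa^2x^2)}},$$
$$s_0=2\kappa J,\qquad s_1=\operatorname{arcosh}\Big(1+\frac2r\Big),\qquad\gamma=\log\frac{1+\sqrt a}{1-\sqrt a}.$$
For $h\in(\kappa,1)$, define $\beta\in(0,1)$ and $F_h$ by
$$1-\beta^2=\frac{\kappa^2(1-h^2)}{h^2(1-\kappa^2)},\qquad F_h(t)=\frac{\sqrt{2(1+h)(1-\beta^2)}}{(1-t)\sqrt{(t+1)(t+h)(1-\beta^2t^2)}},$$
and let $s(h)=\int_{-1/\beta}^{-1}|F_h(t)|\,dt$. We shall prove that $W_S$ equals
$$W(s)=\begin{cases}s+\log(1/r),&0\le s\le s_0,\\[4pt]\displaystyle\int_{-h}^hF_h(t)\,dt,\ \text{ where } s(h)=s,&s_0<s<s_1,\\[8pt]\gamma,&s\ge s_1.\end{cases} \tag{6}$$
The argument below also shows that (6) is well defined. Let $\mathbb T$ be the unit circle.

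**Lemma 4.** *For every $s\ge0$, there are a continuous subharmonic function $V=V_s$ on $\mathbb C$ and a closed set $\Lambda\subseteq\mathbb T$ such that:*

*i) $V$ is harmonic off $[0,r]\cup\Lambda$, $V(\bar z)=V(z)$, and $V(z)=\log|z|+O(1)$ at infinity;*

*ii) $V=0$ on $[0,r]$, $V=s$ on $\Lambda$, and $V\le s$ on $\mathbb T$;*

*iii) $V(1/r)=W(s)$.*

*Proof.* A continuous function satisfying i) and ii) is nonnegative by the minimum principle, so it has the sub-mean value property on $[0,r]$. It is subharmonic across an arc of $\Lambda$ if its two normal derivatives, each directed away from the arc, have a nonnegative sum. Finitely many points may be omitted from this check, because points are removable for bounded subharmonic functions.

We use the coordinate $w=(z-1)/(z+1)$. It sends the unit disk to the left half-plane, and the points $0,r,1/r,\infty$ to $-1,-\kappa,\kappa,1$.

**Case 1: $s\ge s_1$, and $\Lambda$ is empty.** Take for $V$ the Green function $g$ of $\mathbb C\setminus[0,r]$, which is given by
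$$\cosh g(z)=(|z|+|z-r|)/r. \tag{7}$$
Its maximum on $\mathbb T$ is $g(-1)=s_1$, and $g(1/r)=\operatorname{arcosh}(2/b-1)=\gamma$.

**Case 2: $s\le s_0$, and $\Lambda=\mathbb T$.** In the second quadrant of the $w$-plane put
$$\omega=1+\frac1J\operatorname{Re}\int_0^w\frac{dt}{\sqrt{(\kappa^2-t^2)(1-t^2)}},$$
with the root positive at $0$. Extend $\omega$ by symmetry in the real axis. The integrand is real on the imaginary axis, on $(-\kappa,0)$ and on $(-\infty,-1)$, and is purely imaginary on $(-1,-\kappa)$. So, as a function of $z$, $\omega$ is continuous on the closed disk and harmonic in the open disk off $[0,r]$. It equals $0$ on $[0,r]$ and $1$ on $\mathbb T$.

At $w=iy$ we have $|dw/dz|=(1+y^2)/2$. Hence, on $\mathbb T$,
$$|\nabla_z\omega|=\frac1{2J}\sqrt{\frac{1+y^2}{\kappa^2+y^2}}\le\frac1{s_0}.$$
Take $V=s\omega$ in the disk and $V=s+\log|z|$ outside. The normal derivatives on $\mathbb T$ sum to at least $1-s/s_0\ge0$.

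**Case 3: $s=s(h)$, and $\Lambda$ is an arc.** Fix any $h\in(\kappa,1)$ and write $F=F_h$. Define $\alpha\in(0,\pi)$ by $\cos(\alpha/2)=\beta$, and let $\Lambda=\{e^{i\vartheta}:\alpha\le\vartheta\le2\pi-\alpha\}$. In the $w$-plane, $\Lambda$ consists of the two rays $\{iy:|y|\ge\tan(\alpha/2)\}$ and $\infty$. The map
$$\xi=\frac{w}{\sqrt{1-\beta^2+\beta^2w^2}}=\frac1\beta\sin\arctan\frac{w}{\tan(\alpha/2)}$$
takes the complement of $\Lambda$ in the sphere conformally onto $\mathbb C\setminus\{t\in\mathbb R:|t|\ge1/\beta\}$. Under this map:

- The points $z=0,r,1/r,\infty$ go to $-1,-h,h,1$, by the definition of $\beta$.
- The arc $\mathbb T\setminus\Lambda$ goes to the imaginary axis, and its endpoints go to $\infty$.
- The outer and inner sides of any other point of $\Lambda$ go to $t$ and $-t$, for some $t\ge1/\beta$. By symmetry, $|d\xi/dz|$ is the same on both sides.

Continue $F$ from $(-h,1)$ into the upper half-plane. Its phases on the real axis are as follows.

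| Interval | $(-\infty,-\frac1\beta)$ | $(-\frac1\beta,-1)$ | $(-1,-h)$ | $(-h,1)$ | $(1,\frac1\beta)$ | $(\frac1\beta,\infty)$ |
|---|---|---|---|---|---|---|
| Phase of $F$ | $i$ | $-1$ | $-i$ | $1$ | $-1$ | $-i$ |

Put $U(\xi)=\operatorname{Re}\int_{-h}^\xi F$ in the upper half-plane, and $U(\bar\xi)=U(\xi)$. Then $U$ is harmonic across the intervals where $F$ is real, and constant on those where $F$ is imaginary. In particular, $U=0$ on $[-1,-h]$, and $U=s(h)$ on $(-\infty,-1/\beta]$. Since $F=O(|\xi|^{-3})$, $U$ is continuous at infinity, so $U=s(h)$ on $[1/\beta,\infty)$ as well. The residue of $F$ at $1$ is $-1$, so $U+\log|1-\xi|$ is harmonic near $1$.

Thus $V(z)=U(\xi(z))$ is continuous and satisfies i) and the equalities in ii). Moreover, $V(1/r)=\int_{-h}^hF$. Two inequalities remain.

First, for $y>0$,
$$\arg F(iy)=\tfrac12\{\arctan y-\arctan(y/h)\}\in(-\pi/4,0).$$
Hence $\frac d{dy}U(iy)=-\operatorname{Im}F(iy)>0$, and $U(iy)$ increases to $s(h)$. This gives $V\le s$ on $\mathbb T$.

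Second, the table shows that the normal derivatives on $\Lambda$ sum to $|d\xi/dz|\,(|F(t)|-|F(-t)|)$. This is positive, because $h<1$ implies
$$\frac{|F(t)|^2}{|F(-t)|^2}=\frac{(t+1)(t-h)}{(t-1)(t+h)}>1,\qquad t>1/\beta .$$

**The three cases cover every $s$.** The function
$$s(h)=\int_1^{1/\beta}\frac{\sqrt{2(1+h)(1-\beta^2)}\ dt}{(1+t)\sqrt{(t-1)(t-h)(1-\beta^2t^2)}}$$
is continuous. As $h\downarrow\kappa$, we have $\beta\to0$, and the range $t>1/(2\beta)$ contributes $O(\beta)$. Dominated convergence and the substitution $y^2=(t-1)/(t-\kappa)$ give
$$s(h)\to\int_0^1\frac{2\sqrt{2(1+\kappa)}\,dy}{2-(1+\kappa)y^2}=2\operatorname{artanh}\frac1{\sqrt{1+r}}=s_1 .$$
For the other endpoint, put $\varepsilon=1/\beta-1$ and $t=1+\varepsilon x$. Then
$$s(h)=\int_0^1\frac1{1+t}\sqrt{\frac{2(1+h)(1+\beta)}{1+\beta t}}\ \frac{dx}{\sqrt{x(1-x)\{x+(1-h)/\varepsilon\}}}. \tag{8}$$
As $h\uparrow1$, we have $\varepsilon\to0$ and $(1-h)/\varepsilon\to\kappa^{-2}-1$. Substituting $1-x=y^2$ shows that $s(h)\to2\kappa J=s_0$. So every $s\in(s_0,s_1)$ equals some $s(h)$. ∎

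The function $V_s$ is maximal. If $u$ is subharmonic on $\mathbb C$ with $u\le\log^+|z|+O(1)$, then
$$u\le0\text{ on }[0,r]\ \text{ and }\ u\le s\text{ on }\mathbb T\quad\Longrightarrow\quad u\le V_s. \tag{9}$$
Indeed, off $[0,r]\cup\Lambda$ the difference $u-V_s$ is subharmonic and bounded above, so the maximum principle applies.

By (9), $V_s$ is unique and nondecreasing in $s$. In particular $V_s\le g$, which gives $s_0\le g(1)<s_1$. Thus (6) is unambiguous, and $W(s(h))=\int_{-h}^hF_h$ for every $h$. Applying (9) to convex combinations of the functions $V_s$ shows that $W$ is concave.

### 3.2 From the extremal function to polynomials

**Lemma 5.** *Let $K\ge1$ and $s\ge0$. Then $A_K(s)\ge e^{-KW(s)}$. Moreover, some $P\in\mathcal P_K$ is nonnegative on $\mathbb R$ and satisfies*
$$\max_{[0,b]}P\le CK^{24}e^{-KW(s)},\qquad e^{-Ks}\|P\|\le CK^{25}e^{-KW(s)} .$$

*Proof.* Let $P$ attain $A_K(s)$. Since $|P(rz)|\le\|P\|$ on $\mathbb T$, we may apply (9) to $u(z)=K^{-1}\log\{|P(rz)|/A_K(s)\}$. Evaluating at $z=1/r$ gives the first claim.

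For the second, the Riesz representation and Lemma 4 give
$$V(z)=c_V+\int\log|z-\zeta|\,d\mu(\zeta),$$
where $\mu$ is a probability measure on $[0,r]\cup\mathbb T$, symmetric under conjugation. It has no atoms, since $V$ is finite. Let $\mu_1$ be half the restriction of $\mu$ to $[0,r]$, and let $\mu_2$ be its restriction to the upper half circle. Their masses sum to $1/2$.

Along each of these two curves, place a point $z_j$ where the distribution function of $K\mu_i$ first reaches each positive integer. Put
$$Q(z)=e^{Kc_V}\prod_j(z-z_j)(z-\bar z_j).$$
Then $\deg Q\le K$, and $Q\ge0$ on $\mathbb R$. On each curve, the counting function and the distribution function differ by at most one. Integration by parts therefore gives, for continuous $\ell$ with total variation $\operatorname{var}(\ell)$ on that curve,
$$\Big|\sum\ell(z_j)-K\int\ell\,d\mu_i\Big|\le\sup|\ell|+\operatorname{var}(\ell). \tag{10}$$
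Taking $\ell(\zeta)=\log|1/r-\zeta|$ yields $Q(1/r)\ge ce^{KW(s)}$.

For $|z|\le1$, take $\ell_z(\zeta)=\log\max(|z-\zeta|,K^{-2})$. It has at most two monotone pieces on each curve, so the right side of (10) is at most $3\log(2K^2)$. Also, $c_V+\int\ell_z\,d\mu$ is the mean of $V$ over the circle of radius $K^{-2}$ about $z$. Applying (10) to $\ell_z$ and $\ell_{\bar z}$ on both curves gives
$$\log|Q(z)|\le K\max_{|z'-z|=K^{-2}}V(z')+12\log(2K^2).$$
If $z\in[0,r]$, then $V(z')\le g(z')\le2/(K\sqrt r)$, by (7). If $z\in\mathbb T$, then $V(z')\le s+\log^+|z'|\le s+K^{-2}$, by the maximum principle. Thus $|Q|\le CK^{24}$ on $[0,r]$, and $|Q|\le CK^{24}e^{Ks}$ on $\mathbb T$.

Take $P(q)=Q(q/r)/Q(1/r)$. Cauchy's estimates give $\|P\|\le(K+1)\max_{\mathbb T}|Q|/Q(1/r)$, which completes the proof. ∎

### 3.3 The risk and the critical number of attempts

**Theorem 3.** *Let $S=[0,b]$ and $nb^K\ge1$. With $W$ given by (6), put*
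$$\epsilon_{n,K}=\exp\Big\{-K\,W\Big(\frac{\log n}{2K}\Big)\Big\}.$$
*Then*
$$cK^{-1/2}\epsilon_{n,K}\le R^*(\bar X)\le\hat R(\bar X)\le CK^{26}\epsilon_{n,K},$$
$$c\big(K^{-1/2}\epsilon_{n,K}+n^{-1/2}\big)\le R^*(\eta)\le\hat R(\eta)\le CK^{26}\epsilon_{n,K}+n^{-1/2}.$$

*Proof.* Use Lemma 5 with $s=s_n$, so that $e^{-Ks}=n^{-1/2}$, in Lemmas 2 and 3. ∎

Since $K\le C\log n$, the powers of $K$ are logarithmic factors. We have not optimized them.

**Remark.** Each regime in (6) has a statistical meaning.

- With few attempts ($s_n\ge s_1$), the error scale $e^{-K\gamma}$ does not depend on $n$. It is due to nonidentifiability.
- With many attempts ($s_n\le s_0$), it is $\sqrt{b^K/n}$. This is the randomness of the missing outcomes, which would remain even if $G$ were known.
- In between, extrapolation to the nonrespondents amplifies the sampling noise, and that noise must be balanced against bias.

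The function $W(s)-s$ is continuous and concave. It equals $\log(1/r)>0$ at zero and tends to $-\infty$. So it has a unique zero $s^*$. Put
$$K^*=\frac{\log n}{2s^*}.$$

**Theorem 4.** *Let $S=[0,b]$ and $n\to\infty$.*

*i) If $K\ge K^*+27\log\log n/\log(1/r)$, then $\sqrt n\,\hat R(\bar X)\to0$. In particular, for every $G\in\mathcal G_S$ and every choice of GMLEs,*
$$\sqrt n(\eta_{\hat G}-\eta_G)\Rightarrow N\big(0,\eta_G(1-\eta_G)\big).$$

*ii) If $K\le K^*-\log\log n/\log(1/r)$, then $\sqrt n\,R^*(\eta)\to\infty$.*

*iii) If $a\ge(\sqrt5-1)/2$, then $s^*=\gamma$. Otherwise $s_0<s^*<s_1$.*

*Proof.* By concavity,
$$W(s)-s\ge(1-s/s^*)\log(1/r)\qquad\text{for } s\le s^*,$$
and the reverse inequality holds for $s\ge s^*$. Now $\sqrt n\,\epsilon_{n,K}=e^{-K(W(s_n)-s_n)}$ and $Ks_n/s^*=K^*$. Hence $\sqrt n\,\epsilon_{n,K}\le r^{K-K^*}$ for $K\ge K^*$, with the reverse inequality for $K\le K^*$.

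Part i) follows from Theorem 3 when $nb^K\ge1$, and from (2) otherwise. The normal limit is that of $\bar X$.

In Part ii), $s_n\ge s^*=W(s^*)\ge W(0)=\log(1/r)$. So $nb^K\ge1$, and Theorem 3 gives $\sqrt n\,R^*(\eta)\ge cK^{-1/2}\log n\to\infty$.

For Part iii), the inequality $\gamma\ge s_1$ means $2/r^2-1\ge1+2/r$. This is $r^2+r\le1$, or $a\ge(\sqrt5-1)/2$. In that case $W(\gamma)=\gamma$. Otherwise $W(s_1)<s_1$, while $W(s_0)>s_0$. ∎

### 3.4 Small response probabilities: the cycloid

For $S=[0,b]$, the exponent in Theorem 1 is
$$\psi_a(\tau)=\frac{W(s)}{2s},\qquad s=\frac{\log(1/r)}\tau .$$
It is strictly increasing in $\tau$, because $W$ is concave and $W(0)>0$. It equals $1/2$ at $\tau^*(a)=\log(1/r)/s^*$.

**Theorem 5.** *As $a\to0$, $\psi_a(\tau)$ converges for every $\tau\in(0,1)$. The limit is given by (1) for $\tau\le2/\pi$, and equals $(1+\tau)/2$ for $\tau\ge2/\pi$. Moreover,*
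$$\tau^*(a)\to\frac2\pi(1-\sin x_0)\approx0.2078,$$
*where $x_0$ is the solution of $\cos x=x$.*

*Proof.* As $a\to0$, we have $\kappa\to0$, $\log(1/r)\sim2\kappa$ and $s_0\sim\pi\kappa$. So if $\tau>2/\pi$, then eventually $s<s_0$ and $\psi_a(\tau)=(1+\tau)/2$.

Now fix $\phi\in(0,\pi/2)$ and let $h=\tan^2(\phi/2)$. Then $\beta\to1$, and $2\varepsilon\sim1-\beta^2\sim\kappa^2(1-h^2)/h^2$. By (8),
$$s(h)\sim\pi\sqrt{\frac{(1+h)\varepsilon}{2(1-h)}}\sim\frac\pi2\,\kappa\,\frac{1+h}h .$$
Next, dominated convergence and the substitution $y^2=2(t+h)/\{(1-h)(1-t)\}$ give
$$\frac{W(s(h))}{\sqrt{1-\beta^2}}\to\int_{-h}^h\frac{\sqrt{2(1+h)}\,dt}{(1-t^2)\sqrt{(t+h)(1-t)}}=\sqrt{\frac{1+h}{1-h}}\int_0^{\tan\phi}\Big(\frac{1-h}{1+h}+\frac1{1+y^2}\Big)dy .$$
Since $(1-h)/(1+h)=\cos\phi$, the last integral equals $\sin\phi+\phi$. Thus
$$W(s(h))\sim(\phi+\sin\phi)\,\kappa\,\frac{1+h}h .$$
It follows that
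$$\frac{\log(1/r)}{s(h)}\to\frac{4h}{\pi(1+h)}=\frac2\pi(1-\cos\phi),\qquad\frac{W(s(h))}{2s(h)}\to\frac{\phi+\sin\phi}\pi .$$

The arc (1) and the line together form the graph of a continuous, strictly increasing function. Each $\psi_a$ is increasing, so the limits above imply convergence at every $\tau$, and also convergence of $\tau^*(a)$. Finally, $\psi=1/2$ means $\phi+\sin\phi=\pi/2$, that is, $\phi=\pi/2-x_0$. ∎

## 4 Numerical Example

The table evaluates the closed forms in Theorems 4 and 5. At the critical number of attempts, the largest possible nonresponse probability is $n^{-\tau^*}$. The respondents' mean needs $\tau\ge1/2$, so it requires $1/(2\tau^*)$ times as many attempts as the GMLE.

| $a$ | $\tau^*(a)$ | Ratio of attempts |
|---|---|---|
| $a\to0$ | 0.208 | 2.41 |
| $(\sqrt5-1)/2$ | 0.227 | 2.21 |
| $0.75$ | 0.263 | 1.90 |
| $0.90$ | 0.317 | 1.58 |

There is also a gain below the threshold. At $\tau=0.05$ and $\tau=0.1$, the respondents' mean has worst-case bias of order $n^{-0.05}$ and $n^{-0.1}$. The limiting exponents of the GMLE, from (1), are $0.251$ and $0.352$.

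These values are asymptotic exponents and not simulation results. At realistic sample sizes, the constants and logarithmic factors may matter.

## 5 A Remark on Stratified Sampling

In Example 3a of Greenshtein (2025), $K$ individuals are approached once in each of $n$ strata. One records the number of responses and the number of positive outcomes. Our upper bound for $\eta_G$ carries over to the censored GMLE in that model.

To see this, order the $K$ individuals of a stratum at random, and keep only the position and outcome of the first respondent. Under every mixing distribution, this produces an observation from the callback model, and it cannot increase Hellinger distances. The stratified model has at most $2K^2+1$ cells. Hence (3) and (4) hold for its GMLE, with $ED\le14K^2/\sqrt n$. Since $\eta_H=E_H[p(1-q^K)]+m(H)$, we obtain
$$|\eta_{\hat G}-\eta_G|\le D+\max_SP+2D\|P\| .$$
Under the conditions of Theorem 1, the risk is therefore at most $n^{-\min\{\psi_S(\tau),1/2\}+o(1)}$.

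The stratified design retains more data, so Lemma 3 does not carry over. We do not determine its optimal exponent.
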